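# Later-No-Harm and Mutual Majority Require Queries on All Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern, Hossain and Tucker-Foltz showed that plurality and single transferable vote cannot be computed from the distributions of voters' rankings on proper subsets of the $m$ candidates. We prove the same for every anonymous rule that satisfies later-no-harm and mutual majority with some quota $\theta<1$. The rule may be randomized and may fill any number $k<m$ of seats. For single-winner rules and $m\ge3$, we then determine how far the second axiom can be weakened. If it is imposed only for sets of at most $s<m$ candidates, and $\theta\ge s/(s+1)$, the least query size compatible with later-no-harm is exactly $\max\{3,s+1\}$. Finally, we consider randomized algorithms that query $t$ candidates at a time to guess the winner of a deterministic single-winner rule satisfying both axioms. The best success probability over all such rules is exactly $1/\lceil m/t\rceil$ when $t=2$ or $m/2\le t<m$, and is $\Theta(1/m)$ for each fixed $t\ge2$.

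## 1 Introduction

Two guarantees are central to the case for single transferable vote (STV). The first, *later-no-harm*, assures a voter that the order of her lower choices cannot hurt a higher one. The second, *mutual majority*, assures a majority that it will not lose by splitting its support among several candidates. Plurality offers the first guarantee, and offers the second to sufficiently large majorities.

With many candidates, it may only be practical to ask each voter about a few of them. Halpern, Hossain and Tucker-Foltz [2024] model this with queries that name $t$ candidates and return the exact distribution of rankings on them. They prove that neither plurality nor STV can be computed unless $t=m$. They also describe the underlying question as one about the axiomatic consequences of limited elicitation.

Their results leave a designer with a natural response, which is to keep the guarantees and replace the rule. Each guarantee is cheap by itself. A constant rule satisfies later-no-harm, and ranked pairs satisfies mutual majority using only pairs. Can some rule, perhaps an artificial or randomized one, offer both without a query on the entire field?

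### 1.1 Contributions

Our main result is that none can (Theorem 1). This remains true if only near-unanimous coalitions are protected, and it needs no neutrality, monotonicity or continuity assumption. It also holds for committees of every size $k<m$. In particular, it covers every rule that combines later-no-harm with Droop proportionality for solid coalitions.

Since the rule is arbitrary, we cannot write down the hard profiles in advance. Section 3 instead gives coordinates on the space of profiles in which each direction either reorders at most $t$ candidates at the bottom of some ballots or is invisible to all $t$-queries. Section 4 shows by a homological argument that some single direction affects the chances of every candidate. Under later-no-harm, that direction must be an invisible one.

We next show where the impossibility stops. Suppose a single-winner rule need only protect coalitions that support at most $s$ candidates. For $m\ge3$ and quotas $\theta\ge s/(s+1)$, queries of size $\max\{3,s+1\}$ are necessary and sufficient (Theorem 2). For smaller quotas, down to a simple majority, size $4s-1$ suffices. Thus later-no-harm and the ordinary majority criterion can be achieved together with triples, but not with pairs.

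Finally, Halpern et al. show that no algorithm finds the plurality or STV winner with worst-case probability above $1/m$. For deterministic single-winner rules satisfying our axioms, this bound survives up to a factor of $1+t^2/2$, and some rule in the class allows probability $1/\lceil m/t\rceil$. The latter value is optimal when $t=2$ or $m/2\le t<m$ (Theorem 3).

### 1.2 Related Work

The closest work is Halpern et al. [2024], whose impossibility results concern scoring rules and single-winner STV. Their positive result for scoring rules builds on Bentert and Skowron [2020]. Ouaguenouni et al. [2026] study the elicitation of disagreement measures from first-place shares in subsets. We know of no earlier lower bound beyond pairs that applies to all rules satisfying our two axioms.

Later-no-harm is due to Woodall, who showed that it conflicts with the Condorcet criterion [Woodall, 1997]. His definition concerns extending truncated ballots. We use the form for reordering ballots, which Lieberman and Jones [2026] study for committees and verify for STV and Meek STV. Majority criteria with a quota and a bounded set size come from Kondratev and Nesterov [2020]. They show that $s/(s+1)$ is the exact quota at which plurality protects sets of size $s$.

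Several of our tools have precedents. The brackets in Section 3 are an algebraic form of the parity construction in Lemma 1 of Halpern et al. Commutators of words were used to analyze ranking marginals by Clémençon, Jakubowicz and Sibony [2014]. Homological proofs of discrete impossibility theorems go back to Baryshnikov [1993]; see also Baryshnikov and Root [2023]. Lemma 4 uses a version of Gibbard's [1977] localization property. The idea of testing first-place shares in all sub-elections containing given candidates, used in Section 5, appears in K. Munsterhjelm's "resistant set," proposed informally on the election-methods mailing list.

## 2 Preliminaries

### 2.1 Voter preferences

Let $C$ be a set of $m\ge2$ candidates. We write a ranking as a word, best candidate first. A *profile* $\sigma$ is a distribution over rankings, and $\Pi$ is the set of profiles. We view profiles as elements of the real vector space spanned by the rankings.

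For $Q\subseteq C$, the restriction $\sigma|_Q$ is obtained by the linear map that deletes all letters outside $Q$. We write $\mathrm{plu}(c,Q)$ for the share of voters whose favorite member of $Q$ is $c$. The *$c$-prefix* of a ranking is its initial segment ending at $c$.

### 2.2 Voting rules

For $1\le k<m$, a *$k$-winner rule* is any function $f:\Pi\to[0,1]^C$ with $\sum_c f_c(\sigma)=k$. Here $f_c(\sigma)$ is the probability that $c$ is elected. The rule is *deterministic* if all these values are $0$ or $1$.

A rule satisfies **later-no-harm** if, for each $c$, the value $f_c(\sigma)$ depends only on the distribution of $c$-prefixes. Equivalently, voters can never lower $f_c$ by reordering candidates below $c$. The two statements agree because such changes are reversible.

Throughout, $\theta\in[1/2,1)$. A nonempty set $S\subseteq C$ is *$\theta$-solid* if a share greater than $\theta$ of the voters rank all of $S$ above all other candidates. A rule *$\theta$-protects* $S$ if
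$$\sum_{c\in S}f_c(\sigma)=\min\{|S|,k\}$$
whenever $S$ is $\theta$-solid. In that event, $f$ equals $1$ on $S$ if $|S|\le k$, and equals $0$ outside $S$ if $|S|\ge k$. A rule satisfies **$\theta$-mutual majority** if it $\theta$-protects every nonempty set.

All ties in the rules below are broken by a fixed order. Single-winner STV repeatedly eliminates a candidate with the fewest first places. It satisfies later-no-harm because no ballot is read past $c$ while $c$ remains. It satisfies $\frac12$-mutual majority because the last remaining member of a solid set holds a majority. Plurality satisfies both axioms with $\theta=1-1/m$.

Droop proportionality gives at least $\min\{|S|,\ell\}$ seats to any set $S$ ranked on top by a share greater than $\ell/(k+1)$. Taking $\ell=k$ shows that it implies $\frac{k}{k+1}$-mutual majority.

### 2.3 Query model

A *$t$-query* names a set $Q$ with $|Q|\le t$ and returns $\sigma|_Q$. Two profiles are *$t$-indistinguishable* if they agree on every $t$-query. A rule is *$t$-computable* if it takes the same value on any two such profiles.

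An algorithm making $t$-queries has the same output distribution on indistinguishable profiles, even if it is adaptive and randomized. It can therefore implement only $t$-computable rules.

## 3 A Basis of Moves

For distinct candidates, define the *brackets*
$$[a_1,a_2]=a_1a_2-a_2a_1,\qquad [a_1,\dots,a_j]=[a_1,\dots,a_{j-1}]\,a_j-a_j\,[a_1,\dots,a_{j-1}],$$
where multiplication is concatenation of words. A *move* is a vector $v=u\,[a_1,\dots,a_j]$, where $j\ge2$ and the possibly empty word $u$ lists the remaining candidates. Its *tail* is $T(v)=\{a_1,\dots,a_j\}$.

**Lemma 1.** *Moves have the following properties.*

1. *They span the space of vectors whose coefficients sum to zero.*
2. *If $c\notin T(v)$, adding a multiple of $v$ does not change the distribution of $c$-prefixes.*
3. *If $T(v)\not\subseteq Q$, then $v|_Q=0$.*

*Proof.* The coefficients of every move sum to zero. Any two rankings are connected by adjacent swaps, so the space in (1) is spanned by the vectors $u[a,b]w$, with $u$ and $w$ words. The identity
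$$u\,[a_1,\dots,a_j]\,xw=ux\,[a_1,\dots,a_j]\,w+u\,[a_1,\dots,a_j,x]\,w$$
shortens the word following the bracket. Repeating it proves (1).

If $c\notin T(v)$, all rankings occurring in $v$ have the same $c$-prefix, which proves (2).

Restriction respects concatenation and replaces each deleted letter by the empty word. The empty word commutes with everything, so a bracket containing a deleted letter becomes zero. This proves (3). ∎

Fix a basis $v_1,\dots,v_N$ of moves, where $N=m!-1$, and put $T_i=T(v_i)$. Given $\varepsilon>0$ and a vector $\sigma_0$ whose coefficients sum to one, consider the grid
$$\sigma_0+\varepsilon(\mathbb Zv_1+\dots+\mathbb Zv_N).$$
Its unit cubes of all dimensions that lie in $\Pi$ form a finite cubical complex $X$. Lemma 1 gives two facts about an edge of $X$ in direction $i$:

- Under later-no-harm, $f_c$ can change along the edge only if $c\in T_i$.
- If $|T_i|>t$, the endpoints are $t$-indistinguishable.

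## 4 Uncomputable Guarantees

We now look for one direction that affects many candidates. All chains have real coefficients, and $\Delta(S)$ denotes the simplex with vertex set $S$.

For a cube $K$ of $X$, let $V(K)$ be the set of candidates $c$ for which $f_c$ is not constant on the vertices of $K$. A *lift* of $f$ is a chain map $z$ from $X$ to $\Delta(C)$ such that

- $z(\sigma)=\sum_c f_c(\sigma)\,c$ for each vertex $\sigma$, and
- $z(K)$ is supported on $\Delta(V(K))$ for each cube $K$ of positive dimension.

We first show that mutual majority forces every lift to be nonzero in high dimension. We then build a lift in which each simplex is accounted for by a single direction.

### 4.1 Every lift is nontrivial

**Lemma 2.** *Let $f$ be a $k$-winner rule and let $A\subseteq C$ with $|A|>k$. Assume that $k=1$ or $A=C$, and that $f$ $\theta$-protects every nonempty proper subset of $A$. If $\varepsilon$ is small enough in terms of $m$ and $\theta$, then, for any $\sigma_0$, every lift of $f$ is nonzero on some cube of dimension $|A|-1$.*

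*Proof.* Let $P\subset\mathbb R^A$ be the permutohedron, the convex hull of the Borda score vectors of the rankings of $A$. Its faces correspond to ordered partitions $(B_1|\cdots|B_r)$ of $A$. Such a face has dimension $\sum_i(|B_i|-1)$, and its vertices are the rankings that list the blocks in the given order. We regard these as rankings of $C$ by appending $C\setminus A$ in a fixed order.

Call a block *contested* if it occupies both positions $k$ and $k+1$. Call a profile *close* to a face $\Phi$ if it puts mass greater than $\theta$ on the vertices of $\Phi$. We will use the following observation.

> $(*)$ Let $\sigma$ be close to a proper face $\Phi$, and let $c$ be a candidate not in a contested block. Then $f_c(\sigma)=1$ if the rankings of $\Phi$ place $c$ in the top $k$, and $f_c(\sigma)=0$ otherwise.

Indeed, each $B_1\cup\dots\cup B_j$ with $j<r$ is solid and protected. If no block is contested, one of these sets has size $k$ and determines $f$. Otherwise, the blocks before the contested one are elected surely. If the contested block is not last, every candidate after it loses surely. If it is last, then $k>1$, so $A=C$ and no candidate comes after it.

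*Step 1: mapping $P$ into the grid.* Put $\eta=(1-\theta)/3$. Define $g:P\to\Pi$ at the barycenter of each face $\Phi$ as
$$(1-\eta)\,\mathrm{Unif}(\text{vertices of }\Phi)+\eta\,\mathrm{Unif}(\text{all rankings of }C),$$
and extend it affinely over the barycentric subdivision. For $x\in\Phi$, the profile $g(x)$ gives mass at least $1-\eta$ to the vertices of $\Phi$, and mass at least $\eta/m!$ to each ranking.

Take $\varepsilon$ with $2\varepsilon\sum_i\|v_i\|_1<\eta/m!$. Then any point whose grid coordinates are each within $2$ of those of $g(x)$ is a profile close to $\Phi$.

Triangulate $P$ so finely that each grid coordinate of $g$ varies by less than $1$ on each simplex. Send each vertex $x$ of the triangulation to the grid point obtained by rounding down the coordinates of $g(x)$. The images of the vertices of a simplex $\tau$ differ by at most $1$ in each coordinate, so they lie in a unique smallest grid cube $K(\tau)$. If $\tau\subseteq\Phi$, all vertices of $K(\tau)$ are profiles close to $\Phi$.

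The cubes $K(\tau)$ are acyclic and increase with $\tau$. By the acyclic carrier theorem [Munkres, 1984, §13], our vertex map extends to a chain map that sends each $\tau$ to a chain in $K(\tau)$. Composing with subdivision gives a chain map $y$ from the faces of $P$ to $X$. It sends vertices to vertices, and $y(\Phi)$ uses only cubes whose vertices are close to $\Phi$.

*Step 2: the image of a proper face.* Let $z$ be a lift and put $\varphi=z\circ y$. By $(*)$, $\varphi$ sends a vertex of $P$ to the sum of its top $k$ candidates.

Now let $\Phi$ be a proper face of dimension $d\ge1$. By $(*)$, $\varphi(\Phi)$ is zero if no block is contested, and is otherwise a $d$-chain on $\Delta(B)$ for the contested block $B$. If another block has size at least two, then $d>|B|-1$ and this chain is also zero.

Call a face *simple* if it has exactly one block $B$ of size at least two. Its *type* is $(n,j)$, where $n=|B|$ and $B$ occupies $j$ of the top $k$ positions. Realize $\Delta(B)$ as the convex hull of the unit vectors indexed by $B$. Both it and the face are full-dimensional in translates of
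$$H_B=\Big\{x\in\mathbb R^B:\sum_b x_b=0\Big\}.$$
Fix an orientation of each $H_B$ and use it for both. Set
$$\lambda(n,j)=(-1)^{j-1}\binom{n-2}{j-1},$$
which is zero for $j\in\{0,n\}$.

*Step 3: computing $\varphi$.* We claim that every simple face $\Phi$ of type $(n,j)$ with $0<j<n$, including $P$ itself, satisfies
$$\partial\varphi(\Phi)=\lambda(n,j)\,\partial\Delta(B).\tag{1}$$
For a proper face, $\varphi(\Phi)$ is a multiple of $\Delta(B)$, so (1) implies
$$\varphi(\Phi)=\lambda(n,j)\,\Delta(B).\tag{2}$$
Equation (2) also holds when $j\in\{0,n\}$, because then no block is contested.

We prove (1) by induction on $n$. If $n=2$, write $B=\{a,b\}$ and orient $\Delta(B)$ from $a$ to $b$. The edge $\Phi$ then runs from the ranking with $a$ in position $k$ to the ranking with $b$ there. Both sides of (1) equal $b-a$.

Let $n\ge3$. The facets of $\Phi$ split $B$ into two consecutive blocks. By Step 2, only those that split off one candidate $a$ can contribute. Let $\Phi_a^-$ place $a$ after $B\setminus\{a\}$, and let $\Phi_a^+$ place it before. Their types are $(n-1,j)$ and $(n-1,j-1)$, respectively.

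The facet $\Phi_a^-$ minimizes $x_a$ on $\Phi$, just as $\Delta(B\setminus\{a\})$ minimizes $x_a$ on $\Delta(B)$. They therefore have the same incidence sign $e_a$. The facet $\Phi_a^+$ maximizes $x_a$ and has sign $-e_a$. By (2) and Pascal's identity,
$$\partial\varphi(\Phi)=\sum_{a\in B}e_a\big(\lambda(n-1,j)-\lambda(n-1,j-1)\big)\Delta(B\setminus\{a\})=\lambda(n,j)\,\partial\Delta(B).$$

This proves (1). Applying it to $P$ gives
$$\partial\varphi(P)=(-1)^{k-1}\binom{|A|-2}{k-1}\partial\Delta(A)\ne0.$$
Hence $z$ is nonzero on one of the $(|A|-1)$-cubes in $y(P)$. ∎

### 4.2 A lift that separates directions

For a cube $K$ and one of its directions $i$, let $D_i(K)$ be the set of candidates $c$ such that $f_c$ changes along some edge of $K$ in direction $i$.

**Lemma 3.** *Every rule has a lift $z$ such that, for each cube $K$ of positive dimension, $z(K)$ is supported on*
$$\mathcal N(K)=\bigcup_i\Delta(D_i(K)).$$

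*Proof.* First, a union of $d\ge1$ faces of a simplex, some possibly empty, has zero reduced homology in all degrees $j\ge d-1$. This is clear for $d=1$. For larger $d$, write the union as $U\cup\Delta$, where $U$ is a union of $d-1$ faces. Then $U\cap\Delta$ is also a union of $d-1$ faces. In the Mayer–Vietoris sequence
$$\tilde H_j(U)\oplus\tilde H_j(\Delta)\longrightarrow\tilde H_j(U\cup\Delta)\longrightarrow\tilde H_{j-1}(U\cap\Delta),$$
the outer terms vanish by induction, so the middle one does too.

We now define $z$ by induction on dimension. Its values on vertices are prescribed. If $K$ is an edge in direction $i$, then $z(\partial K)$ is supported on $D_i(K)$ and its coefficients sum to $k-k=0$. It is therefore the boundary of a chain in $\Delta(D_i(K))$, which we take as $z(K)$.

Suppose $K$ has dimension $d\ge2$. Each facet $K'$ satisfies $\mathcal N(K')\subseteq\mathcal N(K)$, so $z(\partial K)$ is a $(d-1)$-cycle in $\mathcal N(K)$. This complex is a union of $d$ simplices, one for each direction of $K$. The cycle is thus the boundary of a chain in $\mathcal N(K)$, which we take as $z(K)$. Since $D_i(K)\subseteq V(K)$, the result is a lift. ∎

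**Theorem 1.** *Let $1\le k<m$ and $\theta<1$. No $k$-winner rule, deterministic or randomized, that satisfies later-no-harm and $\theta$-mutual majority is $t$-computable for any $t<m$.*

*Proof.* Apply Lemma 2, with $A=C$, to the lift from Lemma 3. For some cube $K$, the complex $\mathcal N(K)$ contains an $(m-1)$-simplex. Hence $D_i(K)=C$ for some direction $i$.

Later-no-harm gives $D_i(K)\subseteq T_i$, so $T_i=C$. Thus $f$ changes along an edge whose endpoints are $(m-1)$-indistinguishable. ∎

The proof evaluates $f$ only on the grid, and $\sigma_0$ is arbitrary. A generic $\sigma_0$ makes the grid avoid any prescribed set of measure zero, so the impossibility does not come from tie-breaking. Alternatively, take $\sigma_0$ to be a single ranking and $\varepsilon=1/n$. Moves have integer coefficients, so every vertex of $X$ is then an $n$-voter profile. The theorem therefore holds for anonymous rules with any fixed number $n\ge n_0(m,\theta)$ of voters.

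Protecting only exactly unanimous coalitions would not suffice. With candidates $a,b,c$, elect the unanimous first choice if there is one, and otherwise elect the pairwise winner between $a$ and $b$. This rule is $2$-computable, satisfies later-no-harm, and elects from every set that all voters rank on top.

## 5 Query Size for Small Sets of Candidates

From now on $k=1$. Let $t_{\min}(m,s,\theta)$ be the least $t$ for which some $t$-computable rule satisfies later-no-harm and $\theta$-protects every set of at most $s$ candidates.

**Theorem 2.** *For $m\ge3$, $1\le s<m$ and $\theta\in[1/2,1)$,*
$$\max\{3,s+1\}\le t_{\min}(m,s,\theta)\le4s-1.$$
*If $\theta\ge s/(s+1)$, then $t_{\min}(m,s,\theta)=\max\{3,s+1\}$. The lower bound holds for randomized rules, and deterministic rules attain the upper bounds.*

Section 4 will supply the lower bound $s+1$. Pairs need a separate argument.

**Lemma 4.** *For $m\ge3$, no $2$-computable rule satisfies later-no-harm and $\theta$-protects every singleton.*

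*Proof.* Suppose $f$ does. We first show that, between full-support profiles, swapping adjacent candidates $a,b$ on some ballots leaves $f_x$ unchanged for $x\notin\{a,b\}$.

Divide the change into steps $\sigma\mapsto\sigma+\delta\,u[a,b]w$, with $|\delta|$ smaller than every probability encountered. The result of a step is $2$-indistinguishable from the profile $\sigma+\delta\,uw[a,b]$. By later-no-harm, that profile has the same value of $f_x$ as $\sigma$.

Fix candidates $a,b,c$ and $0<\eta<1-\theta$. For rankings $\pi,\pi'$ of these three, let $\langle\pi,\pi'\rangle$ put mass $(1-\eta)/2$ on each, with the other candidates appended in a fixed order. The remaining mass $\eta$ is spread uniformly over all rankings of $C$. Every such profile is reached from $\langle abc,abc\rangle$ by swaps among $a,b,c$, so no other candidate can win in any of them.

Moreover, $f_c=0$ on $\langle abc,bac\rangle$, $\langle acb,bac\rangle$ and $\langle abc,bca\rangle$. In each case, swapping $a$ and $b$ in one of the two rankings makes $\{a\}$ or $\{b\}$ solid. Later-no-harm now gives
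$$\begin{aligned}
f_a\langle acb,bca\rangle&=f_a\langle abc,bca\rangle=1-f_b\langle abc,bca\rangle=1-f_b\langle abc,bac\rangle,\\
f_b\langle acb,bca\rangle&=f_b\langle acb,bac\rangle=1-f_a\langle acb,bac\rangle=1-f_a\langle abc,bac\rangle.
\end{aligned}$$
The right sides sum to $1$, so $f_c\langle acb,bca\rangle=0$.

Repeating the argument with the names permuted gives $f_a\langle bac,cab\rangle=0$ and $f_b\langle abc,cba\rangle=0$. These three profiles are $2$-indistinguishable. Every candidate therefore has probability zero on them, a contradiction. ∎

Our two constructions share a definition. Fix a default candidate $h$, a query size $t\ge3$ and a threshold $\gamma>0$. Call a set $G\subseteq C\setminus\{h\}$ *strong* if $|G|\le t-1$ and
$$\mathrm{plu}(c,Q)>\gamma\quad\text{for all }c\in G\text{ and all }Q\supseteq G\cup\{h\}\text{ with }|Q|\le t.$$
The empty set is strong. The definition gives three facts.

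- **(S1)** The union of two strong sets is strong if it has at most $t-1$ members.
- **(S2)** If $a\ne h$ and $\mathrm{plu}(a,C)>\gamma$, then $\{a\}$ is strong.
- **(S3)** Whether $G$ is an inclusion-maximal strong set depends only on first-place shares in $t$-queries containing $G\cup\{h\}$. Reordering below any member of $G\cup\{h\}$ preserves these shares.

**Lemma 5.** *Some deterministic $(4s-1)$-computable rule satisfies later-no-harm and $\frac12$-protects every set of size at most $s$.*

*Proof.* Take $t=4s-1$ and $\gamma=1/(2s)$. Shares sum to one, so a strong set has at most $2s-1$ members. By (S1), strong sets are closed under union, and there is a unique maximal one, $G$. Elect the STV winner of $\sigma|_{G\cup\{h\}}$. This rule is $t$-computable.

Suppose $c$ wins and voters reorder below $c$. By (S3), $G$ does not change, so $c$ still wins by later-no-harm for STV. Since reorderings are reversible, the rule satisfies later-no-harm.

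If $S$ is $\frac12$-solid and $|S|\le s$, some member of $S$ has first-place share above $\gamma$. By (S2), it lies in $G\cup\{h\}$. Thus $S\cap(G\cup\{h\})$ is nonempty and solid in the restricted profile, and STV elects from it. ∎

With queries of size $s+1$, the maximal strong set need not be unique. We add conditions that let at most one of them supply a winner.

**Lemma 6.** *For $t\ge3$, some deterministic $t$-computable rule satisfies later-no-harm and $(1-1/t)$-protects every set of size at most $t-1$.*

*Proof.* Take $\gamma=1/t$. For $a\ne h$, define
$$R(a)=\{a\}\cup\{x\in C\setminus\{a,h\}:\mathrm{plu}(x,\{a,x,h\})>\gamma\}.$$
Say that $a$ *qualifies through $G$* if

1. $G$ is a maximal strong set containing $a$;
2. $a$ has the largest value of $\mathrm{plu}(\cdot,G\cup\{h\})$ among members of $G$, after tie-breaking;
3. $|R(a)|\le t-1$; and
4. $\mathrm{plu}(a,\{a,h\})>2\gamma$.

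The rule elects the qualifying candidate if there is one, and elects $h$ otherwise. All conditions use only $t$-queries.

*At most one candidate qualifies.* Removing competitors cannot lower a first-place share. Using $Q=G\cup\{a,h\}$ in the definition of a strong set, we get, for any $a\ne h$,
$$G\text{ strong and }|G\cup\{a\}|\le t-1\quad\Longrightarrow\quad G\subseteq R(a).\tag{3}$$

Suppose distinct candidates $a,a'$ qualify through $G,G'$. Then $G\subseteq R(a)$ and $G'\subseteq R(a')$ by (3). By condition 4, the shares of $a$ and $a'$ in $\{a,a',h\}$ sum to more than $2\gamma$. We may therefore assume $a'\in R(a)$.

Now $G\cup\{a'\}\subseteq R(a)$ has at most $t-1$ members, so (3) gives $G\subseteq R(a')$. Hence $G\cup G'\subseteq R(a')$ has at most $t-1$ members and is strong by (S1). Maximality forces $G=G'$, contradicting condition 2.

*Later-no-harm.* Whether $a$ qualifies depends only on first-place shares in queries containing both $a$ and $h$. Reordering below $a$ therefore does not affect whether $a$ wins. Reordering below $h$ affects nobody's qualification, so it does not affect whether $h$ wins.

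*Protection.* Let $S$ be $(1-\gamma)$-solid with $|S|\le t-1$. A candidate outside $S$ has share below $\gamma$ in every query that meets $S$. If $h\in S$, condition 4 excludes all such candidates, and the winner lies in $S$.

Suppose $h\notin S$. Some member of $S$ has first-place share above $(1-\gamma)/(t-1)=\gamma$. By (S2), it belongs to a maximal strong set $G$. The query $G\cup\{h\}$ meets $S$, so $G\subseteq S$. Choose $a\in G$ according to condition 2. Then $R(a)\subseteq S$, which gives condition 3. Also $\mathrm{plu}(a,\{a,h\})>1-\gamma\ge2\gamma$, which gives condition 4. Thus $a\in S$ wins. ∎

*Proof of Theorem 2.* Let $f$ satisfy later-no-harm and protect all sets of size at most $s$. Apply Lemmas 2 and 3 to a set $A$ of size $s+1$. They give a cube $K$ and a direction $i$ with
$$|T_i|\ge|D_i(K)|\ge s+1.$$
Hence $f$ is not $s$-computable. By Lemma 4, it is not $2$-computable either.

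Lemma 5 gives the upper bound $4s-1$, which equals $3$ when $s=1$. For $s\ge2$ and $\theta\ge s/(s+1)$, apply Lemma 6 with $t=s+1$. ∎

## 6 Success Probability

We return to rules that protect every set, and allow the algorithm to make mistakes. Let $p_\theta(m,t)$ be the supremum of the worst-case probability that a randomized $t$-query algorithm outputs the winner of $f$. The supremum is over all algorithms and all deterministic single-winner rules $f$ satisfying later-no-harm and $\theta$-mutual majority.

**Theorem 3.** *For $2\le t<m$ and $\theta\in[1/2,1)$,*
$$\frac1{\lceil m/t\rceil}\le p_\theta(m,t)\le\min\left\{\frac12,\frac{t^2+2}{2m}\right\}.$$
*The first inequality is an equality if $t=2$ or $t\ge m/2$.*

*Proof.* For the lower bound, partition $C$ into $\lceil m/t\rceil$ groups of size at most $t$. Each ballot ranks the groups by their best members. Choose a group by STV on these rankings, and then choose a winner by STV on the profile restricted to that group.

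A ballot's $c$-prefix determines its ranking of groups down to the group of $c$. It also determines the $c$-prefix within that group. The rule thus inherits later-no-harm from STV.

If $S$ is $\frac12$-solid, the groups meeting $S$ form a solid set in the first stage. One of them is chosen, and its intersection with $S$ is solid in the second stage. So the rule satisfies $\frac12$-mutual majority. An algorithm that queries a uniformly random group and returns its STV winner succeeds with probability $1/\lceil m/t\rceil$.

For the upper bounds, we use the observation of Halpern et al. [2024, Lemma 3] that $r$ mutually indistinguishable profiles with distinct winners limit the success probability to $1/r$. Theorem 1 supplies two such profiles, giving the bound $1/2$.

To find more, triangulate each cube of $X$ by the monotone edge paths from its lowest vertex to its highest [Kuhn, 1960]. These triangulations agree on common faces. Labeling each vertex by its winner defines a simplicial map to $\Delta(C)$, and hence a chain map on $X$. A simplex of positive dimension in $K$ has nonzero image only if its labels are distinct, in which case they all lie in $V(K)$. So this chain map is a lift.

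By Lemma 2, some $(m-1)$-cube contains a monotone path $w_0,\dots,w_{m-1}$ with distinct winners $c_0,\dots,c_{m-1}$. Renumber the directions so that step $i$ uses direction $i$. In the $0/1$ coordinates of this cube, $w_j$ has ones exactly in positions $1,\dots,j$.

Call direction $i$ *short* if $|T_i|\le t$. Form a graph on $C$ by joining $c_j$ and $c_\ell$ whenever some short direction $i$ satisfies
$$j<i\le\ell\qquad\text{and}\qquad c_j,c_\ell\in T_i.$$
Each direction contributes a bipartite graph on at most $t$ vertices, and so at most $t^2/4$ edges. The average degree is therefore at most $t^2/2$. By Turán's theorem, there is an independent set $I$ with
$$|I|\ge\frac{m}{1+t^2/2}.$$

Fix a short direction $i$. By independence, all the vertices $w_j$ with $c_j\in I\cap T_i$ have the same $i$-th coordinate. Call it $b_i$, taking $b_i=0$ if there are no such vertices.

For each $c_j\in I$, obtain $w'_j$ from $w_j$ by setting every short coordinate $i$ to $b_i$. This changes only coordinates with $c_j\notin T_i$, so $c_j$ still wins at $w'_j$. The profiles $w'_j$ agree in all short coordinates, so they are mutually $t$-indistinguishable. The success probability is thus at most $1/|I|\le(t^2+2)/(2m)$.

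Finally, both $f_{c_{i-1}}$ and $f_{c_i}$ change at step $i$, so $c_{i-1},c_i\in T_i$. When $t=2$, each short direction therefore contributes only the edge $c_{i-1}c_i$. The graph is a subgraph of a path, and we may take $|I|=\lceil m/2\rceil$. When $m/2\le t<m$, the lower bound is already $1/2$. ∎

## 7 Discussion

Queries on the whole field cannot be avoided by replacing STV with another rule that has its two guarantees, even after introducing lotteries or raising the quota arbitrarily close to one. In single-winner elections, the cost depends on how many candidates a protected coalition may support. For $3\le t<m$, queries of size $t$ can combine later-no-harm with protection for sets of up to $t-1$ candidates at quota $1-1/t$. No quota below one extends this to sets of size $t$.

Two quantitative gaps remain. At the simple majority quota, we place the least query size between $\max\{3,s+1\}$ and $4s-1$, which determines it exactly only in special cases. For $3\le t<m/2$, our bounds on the success probability differ by a factor of $O(t)$. We do not know whether the two-stage rule of Section 6 is optimal throughout that range.
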